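# A Direct Proof That Greedy Task-Switching Is a 4-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the greedy algorithm of Streeter, Golovin, and Smith computes a 4-approximation to the optimal task-switching schedule. The proof cuts the time each instance waits under the greedy schedule into two parts. The first part is at most twice the time the optimal schedule needs for that instance. The second parts add up to at most half of the total waiting time. No histogram, linear program, or potential function is needed. The same argument applies to randomized heuristics with restarts.

## Introduction

Solvers for a hard computational problem often have complementary strengths, so it can pay to divide a processor's time among several of them. Streeter, Golovin, and Smith (2007) studied how to make this division when each solver's running time on each instance is known. Their central approximation result (their Theorem 3) states that a natural greedy schedule costs at most 4 times as much as the best schedule. The problem contains min-sum set cover, so achieving any smaller constant is NP-hard (Feige, Lovász, & Tetali 2004).

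The usual explanation of the constant 4 is geometric: one region, halved in both width and height, fits inside another. In this paper we obtain the constant by adding up one elementary inequality per instance.

### Definitions and notation

There are $k$ deterministic heuristics $h_1,\dots,h_k$ and $n$ instances $x_1,\dots,x_n$, which we identify with their indices. Heuristic $h_j$ needs $\tau_{i,j}\in\{1,\dots,B\}\cup\{\infty\}$ steps to solve $x_i$. For each $i$, at least one $\tau_{i,j}$ is finite.

**Definition (task-switching schedule).** *A* task-switching schedule *is a sequence $S$ of heuristics, one for each unit time step. A heuristic that is interrupted later resumes where it stopped.*

The cost $c_i(S)$ is the least $t$ such that some $h_j$ receives $\tau_{i,j}$ of the first $t$ steps of $S$, or $\infty$ if there is no such $t$. A schedule is optimal if it minimizes $\sum_i c_i(S)$.

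### Summary and contributions

We treat two settings.

1. **Task-switching schedules.** We prove Theorem 3 of Streeter *et al.* (2007) for the same algorithm, with the same constant and running time, and with ties broken arbitrarily. The proof shows that an upper bound $G$ on the greedy cost satisfies $G\le 2\,OPT+G/2$.
2. **Restart schedules.** The same inequality proves two extensions that their paper states without proof, one to randomized heuristics and one to schedules that hold a single run in memory.

The guarantees are known, and our contribution is the simpler argument. The proofs rely on no outside results.

## Related Work

### Histograms and linear programs

For min-sum set cover, the factor 4 is implicit in the work of Bar-Noy *et al.* (1998). Feige *et al.* (2004) gave the standard proof. It assigns prices to elements, arranges the prices and the optimal cover times in two histograms, and shrinks the first histogram to fit inside the second. Versions of this proof appear in Streeter and Golovin (2008), Happach, Hellerstein, and Lidbetter (2022), and Szyfelbein (2026). Other proofs construct a solution to a dual linear program (Munagala *et al.* 2005; Bansal *et al.* 2021).

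The proof of Streeter *et al.* (2007) is also geometric. It writes the optimal cost as the area under a curve. For each greedy epoch, it locates the first time at which the optimal schedule has at most half as many unsolved instances. It then bounds these times from below and uses them to pack rectangles under the curve. We keep only the standard consequence of the greedy rule (Claim 1 below, a form of their Claim 1). The curve, the threshold times, and the packing all disappear, and the optimal costs are never sorted or rewritten.

### Comparisons at scaled times

The closest argument to ours is that of Al-Thani, Cui, and Nagarajan (2022), who refine a method of Im, Nagarajan, and van der Zwaan (2016). They study adaptive submodular cover and recover the factor 4 for min-sum set cover as a special case. They compare the greedy policy at time $t$ with the optimal policy at a fixed fraction of $t$ (their Lemma 2.6). We use this comparison too. Both it and the device of bounding the greedy cost partly by itself belong to that line of work.

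Their proof expresses both costs as integrals of non-completion probabilities. It defines a potential by integrating the greedy rate over each suffix of time, bounds the potential from above and below, and analyzes a double integral over all suffixes. We observe that for the present problem these stages can be dropped. Measured against half of the *end time of an epoch*, the delay that the greedy rule must account for is at most half the sum of the finishing times of that epoch's own instances. One finite sum then completes the proof.

## The Offline Setting

### The greedy algorithm

The algorithm of Streeter *et al.* (2007) builds its schedule in epochs. Each epoch extends the run of one heuristic, chosen together with the length of the extension so that new instances are solved at the highest possible rate. Below, $R_z$ is the set of instances still unsolved when epoch $z$ begins, and $t_j$ is the time given to $h_j$ so far.

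> **Greedy algorithm.** Start with $R_1=\{1,\dots,n\}$, every $t_j=0$, and an empty schedule $S^G$. For $z=1,2,\dots$, as long as $R_z\neq\emptyset$:
>
> 1. Write $X_j^z(t)=\{i\in R_z:\tau_{i,j}\le t\}$. Choose $j$ and an integer $\Delta_z\ge1$ for which $|X_j^z(t_j+\Delta_z)|/\Delta_z$ is largest.
> 2. Append $\Delta_z$ steps of $h_j$ to $S^G$.
> 3. Put $R_{z+1}=R_z\setminus X_j^z(t_j+\Delta_z)$, and then add $\Delta_z$ to $t_j$.

The maximum in step 1 exists because lengths above $B$ gain nothing. It is positive because every instance is solved by some heuristic within $B$ steps. Each epoch therefore solves at least one instance, and the algorithm terminates. Its output is stored as a list of pairs $(h_j,\Delta_z)$.

### The approximation guarantee

**Theorem 1** (Streeter, Golovin, & Smith 2007). *For every task-switching schedule $S$,*
$$\sum_{i=1}^n c_i(S^G)\le 4\sum_{i=1}^n c_i(S).$$
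*Moreover, $S^G$ can be computed in time $O(nk\log n\cdot\min\{n,Bk\})$.*

*Proof.* Given in Appendix A. □

The idea is as follows. Instance $i$ pays for its own wait during the epochs that end before time $2c_i(S)$. If it must also wait through a later epoch, ending at time $e$, then $S$ solves it by time $e/2$. The greedy rule limits the number of such instances, and their combined wait in that epoch comes to at most $e/2$ for each instance the epoch solves.

## The Generalization to Restart Schedules

Now let the heuristics be randomized. Each run of $h_j$ on $x_i$ has an independent running time in $\{1,\dots,B\}\cup\{\infty\}$, which is at most $a$ with probability $p_{i,j}(a)$.

**Definition (restart schedule).** *A* restart schedule *is a task-switching schedule in which some steps are marked in advance. After a marked step, the heuristic just executed discards its run and draws a fresh seed.*

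The cost $c_i(S)$ is now a random variable. The greedy restart schedule $S^R$ is an infinite sequence of epochs, each consisting of one fresh run. Let $q_{i,z}$ be the probability that all epochs before $z$ fail on $x_i$. Epoch $z$ uses a heuristic $h_j$ and a length $\Delta_z\in\{1,\dots,B\}$ that maximize
$$\frac{1}{\Delta_z}\sum_{i=1}^n q_{i,z}\,p_{i,j}(\Delta_z).$$

**Theorem 2.** *For every restart schedule $S$,*
$$\sum_{i=1}^n\mathbb E[c_i(S^R)]\le4\sum_{i=1}^n\mathbb E[c_i(S)].$$

*Proof.* Given in Appendix A. □

**Remark 1.** The schedule $S^R$ never resumes a run, whereas $S$ may. For deterministic heuristics, Theorem 2 therefore gives the single-run guarantee in Remark 1 of Streeter *et al.* (2007).

## Conclusions

The factor 4 for greedy task-switching follows from cutting each instance's wait at twice its optimal cost. The optimal schedule pays for the epochs that end before the cut, and the remaining epochs account for at most half of the total. Because the argument only adds inequalities, it carries over to randomized heuristics by taking expectations.

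## Appendix A: Proofs

**Theorem 1.** *For every task-switching schedule $S$, we have $\sum_i c_i(S^G)\le4\sum_i c_i(S)$. Moreover, $S^G$ can be computed in time $O(nk\log n\cdot\min\{n,Bk\})$.*

*Proof.* Let epoch $z$ solve $n_z$ new instances and end at time $e_z=\Delta_1+\dots+\Delta_z$. Let $g_i\ge c_i(S^G)$ be the end time of the epoch that solves $i$, and put
$$G=\sum_i g_i=\sum_z n_ze_z .$$
Define the set of instances that are *late* in epoch $z$ by
$$L_z=\{i\in R_z: c_i(S)\le e_z/2\}.$$

**Claim 1.** $\Delta_z|L_z|\le n_ze_z/2$ for every epoch $z$.

*Proof (of Claim 1).* Suppose $S$ has completed $u_j$ steps of $h_j$ by time $e_z/2$, so that $\sum_j u_j\le e_z/2$. Every member of $L_z$ lies in $X_j^z(u_j)\subseteq X_j^z(t_j+u_j)$ for some $j$ with $u_j\ge1$. The pair $(h_j,u_j)$ was a candidate in epoch $z$, so the latter set has at most $u_jn_z/\Delta_z$ members. Summing over $j$ gives the claim. □

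The time $g_i$ is the total length of the epochs $z$ with $i\in R_z$. Those that end before time $2c_i(S)$ have total length at most $2c_i(S)$, and $i$ is late in all the others. Hence
$$g_i\le 2c_i(S)+\sum_{z:\,i\in L_z}\Delta_z. \tag{1}$$
Summing over $i$ and applying Claim 1,
$$G\;\le\;2\sum_i c_i(S)+\sum_z\Delta_z|L_z|\;\le\;2\sum_i c_i(S)+\frac G2 .$$
Since $G$ is finite, $\sum_i c_i(S^G)\le G\le4\sum_i c_i(S)$.

It remains to bound the running time. When epoch $z$ begins, $\tau_{i,j}>t_j$ for all $i\in R_z$ and all $j$. The chosen pair satisfies $t_j+\Delta_z=\tau_{i,j}$ for some $i\in R_z$, since otherwise a shorter extension would solve the same instances. It can therefore be found in time $O(nk\log n)$ by sorting and scanning, for each $j$, the finite values $\tau_{i,j}$ with $i\in R_z$. It also follows that no $t_j$ ever exceeds $B$. Every epoch solves an instance and increases $\sum_j t_j$, so there are at most $\min\{n,Bk\}$ epochs. □

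**Theorem 2.** *For every restart schedule $S$, we have $\sum_i\mathbb E[c_i(S^R)]\le4\sum_i\mathbb E[c_i(S)]$.*

*Proof.* Execute $S$ and $S^R$ with independent seeds. Let $R_z$ be the random set of instances that $S^R$ has not solved before epoch $z$, and define $e_z$ and $L_z$ as above. Let $n_z$ be the expected number of instances first solved in epoch $z$, so that $n_z/\Delta_z$ is the maximum in the greedy rule.

The steps that $S$ completes by time $e_z/2$ are divided among its runs in a fixed way. By independence, a run of $h_j$ that receives $a\ge1$ of these steps solves
$$\sum_i q_{i,z}\,p_{i,j}(a)\le a\,n_z/\Delta_z$$
members of $R_z$ in expectation. The inequality is the greedy rule when $a\le B$, and it extends to $a>B$ because then $p_{i,j}(a)=p_{i,j}(B)$. Adding over the runs gives
$$\Delta_z\,\mathbb E|L_z|\le n_ze_z/2. \tag{2}$$

To keep the sums finite, fix $Z$ and consider only the epochs $z\le Z$. Let $g_i$ be the total length of those with $i\in R_z$, and let $G=\sum_i\mathbb E[g_i]\le ne_Z$. An instance first solved in an epoch $z\le Z$ has $g_i=e_z$, so $\sum_{z\le Z}n_ze_z\le G$. Inequality (1), with its sum restricted to $z\le Z$, holds for every outcome of the seeds. Taking expectations, summing over $i$, and using (2) yields
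$$G\le2\sum_i\mathbb E[c_i(S)]+\frac G2 .$$
Since $g_i\ge\min\{c_i(S^R),e_Z\}$, we obtain
$$\sum_i\mathbb E\big[\min\{c_i(S^R),e_Z\}\big]\le G\le4\sum_i\mathbb E[c_i(S)].$$
The theorem follows by monotone convergence as $Z\to\infty$. □
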